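# The memory cost of out-of-order data in online kernel density inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** Online kernel estimators give each observation a bandwidth determined by its position, so they depend on the order of arrival. We study inference on a density at one point when an i.i.d. sample of unknown size $n\le N$ is read once, without its original indices, in an order that may depend on the data. For densities on $\mathbb R^p$ with $\beta$ bounded derivatives, put $r=\beta/(2\beta+p)$, and let observation $i$ be displaced by at most $\Lambda i^{1-r}$ positions. We prove that the least memory for a 95% confidence interval of half-width $An^{-r}$ is of order
$$\log N\,(1+\log\Lambda/\log A)$$
bits, for $1\le\Lambda\le N$ and $A$ between a large constant and $N^{r/2}$. The lower bound covers all randomized one-pass procedures, and a deterministic algorithm attains it. For $\beta=2$, the minimax rate therefore costs $\Theta(\log N)$ bits under displacements $i^{(p+2)/(p+4)}$, and $\Theta(\log^2N)$ bits under any larger power of $i$. At this threshold we also find the exact limiting worst-case size of the ONLINE test of Chen and Guo, for smooth kernels and known bias and variance.

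**Keywords:** kernel estimator; memory lower bound; online updating; statistical inference; stream order

**2020 Mathematics Subject Classification:** 62G07, 62G20, 68W27

## 1 Introduction

The records in a data stream often arrive in a different order from the one in which they were generated. Large trades may be reported late, slow requests are logged after fast ones, and stored tables may be partly sorted. In each case the position of a record depends on its value. A classical kernel estimator is unaffected once the whole sample has arrived, because it is symmetric in the observations.

Recursive kernel estimators [1,2] give up this symmetry to save storage. They smooth the $i$-th arrival with a bandwidth $h_i$ and keep only a running sum. Kong and Xia [3] showed that this costs little efficiency. Chen and Guo [4] studied the asymptotic normality of these ONLINE estimators and proposed tests that detect departures of order $n^{-2/(p+4)}$. Later work improves efficiency by storing statistics for several future bandwidths [5], determines the memory needed for a whole regression curve [6], and gives inference that is valid under continuous monitoring [7]. These results concern an order that is unrelated to the observed values, an assumption made explicit in [7].

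In computer science, Guha and McGregor [8] studied quantile estimation under orders between the random and the adversarial. Logarithmic memory lower bounds are known for detecting the bias of a coin [9,10], and there are lower bounds for maintaining many counters at once [9,11]; see [12] for a survey of inference with limited memory. These bounds do not settle our problem. Here the complete data set must be an i.i.d. sample from a smooth density. The end of the stream thus compensates for irregularities at its beginning, and reveals much of what an algorithm has forgotten.

In this paper, we determine how far the tolerance of the ONLINE method to reordering can be improved. The ONLINE density estimator keeps its rate under displacements of order $i^{(p+2)/(p+4)}$, and we compute their worst effect exactly. Over densities with two bounded derivatives, no procedure with $O(\log N)$ bits keeps that rate under displacements larger by an unbounded factor $\Lambda$. The necessary and sufficient memory is of order $\log N\log\Lambda$. More generally, we find the trade-off among memory, accuracy and displacement up to constants, for every dimension and integer smoothness. To our knowledge, neither the threshold nor the trade-off was known. The main tool is a memory bound for random walks that remains valid when the decoder receives a noisy copy of their endpoints. Its proof borrows from Braverman, Garg and Woodruff [9] the idea of adding up information over time scales.

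Section 2 treats the ONLINE estimator and its test. Section 3 states the lower bound. Section 4 gives the matching algorithm and the consequences, and Section 5 concludes. All proofs are in the Appendix.

## 2 Density estimation and testing under reordering

We define reordered streams in Section 2.1, and study the ONLINE estimator and test in Sections 2.2 and 2.3.

### 2.1 Reordered streams

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^p$. The point of interest is the origin. For an integer $\beta\ge1$, put
$$\alpha=\frac1{2\beta+p},\qquad r=\beta\alpha,\qquad \gamma=1-r .$$
Note that $2r+p\alpha=1$. Observation $i$ arrives at position $\pi(i)$, where $\pi$ belongs to the set $\Pi_n(\Lambda)$ of permutations of $\{1,\dots,n\}$ with
$$|\pi(i)-i|\le\Lambda i^{\gamma}\quad\text{for all }i. \tag{1}$$
For $\Lambda\ge n$, every order is allowed. The permutation may depend on $n$ and on the whole sample. The analyst sees the values but not their original indices, and is judged after all $n$ values have arrived.

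### 2.2 Asymptotic properties of the ONLINE estimator

In the rest of Section 2 we take $\beta=2$, so that $\alpha=1/(p+4)$ and $\gamma=(p+2)/(p+4)$. Write $K_h(x)=h^{-p}K(x/h)$ and $h_t=ct^{-\alpha}$, with $c>0$ fixed. On the reordered stream, the ONLINE estimator is
$$\tilde f_n^{\,\pi}=\frac1n\sum_{i=1}^nK_{h_{\pi(i)}}(X_i).$$
We omit $\pi$ when it is the identity, and use two assumptions.

**A1** The kernel is twice continuously differentiable and $\int K=1$. The kernel and its derivatives of orders one and two are bounded by a multiple of $(1+|u|)^{-p-3}$.

**A2** The density $f$ is bounded, and is continuous at $0$.

Put $\dot K(u)=pK(u)+u^{\mathrm T}\nabla K(u)$.

**Theorem 2.1** Under A1–A2, for each fixed $\Lambda>0$,
$$\max_{\pi\in\Pi_n(\Lambda)}n^{r}\big(\tilde f_n^{\,\pi}-\tilde f_n\big)\xrightarrow{\mathrm P}\frac{\Lambda f(0)\|\dot K\|_1}{p+2}.$$
The minimum converges in probability to the negative of this number.

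### 2.3 Hypothesis test

Consider $\mathrm H_0:f(0)=\theta_0$, where $\theta_0>0$. To isolate the effect of order, we standardize by the true asymptotic bias $b_n$ and variance, as in [4, Theorem 2.1]:
$$z_n^\pi=\frac{\tilde f_n^{\,\pi}-\theta_0-b_n}{s_n},\qquad s_n^2=\frac{\theta_0\|K\|_2^2}{(1+p\alpha)c^p}\,n^{-2r}.$$
The test of nominal level $\alpha_0$ rejects when $|z_n^\pi|\ge u_{\alpha_0/2}$, the upper $\alpha_0/2$ normal quantile.

**Corollary 2.1** Suppose that A1–A2 and $\mathrm H_0$ hold, and that $z_n\xrightarrow{\mathrm d}N(0,1)$ in the original order. Then
$$P\Big(\max_{\pi\in\Pi_n(\Lambda)}|z_n^\pi|\ge u_{\alpha_0/2}\Big)\to\min\{1,\,2\Phi(\mu-u_{\alpha_0/2})\},$$
where
$$\mu=\frac{\Lambda\|\dot K\|_1\sqrt{(1+p\alpha)c^p\theta_0}}{(p+2)\|K\|_2}.$$

For example, take $p=1$, let $f$ and $K$ be standard normal, and use the optimal constant $c\approx0.733$ of [3,4]. Then $\mu\approx0.36\Lambda$. The nominal 5% test has limiting worst-case size about 11% under displacements $i^{3/5}$, and size one under displacements $5.5\,i^{3/5}$.

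## 3 A lower bound for all one-pass procedures

We now allow any method of updating, linear or not, and restrict only its memory.

### 3.1 Procedures with limited memory

Let $\|f\|$ be the largest supremum norm among the partial derivatives of $f$ of orders $0,\dots,\beta$. Fix $L>0$, and let $\mathcal F$ be the class of $C^\beta$ densities with $\|f\|\le L$. The minimax rate for estimating $f(0)$ over $\mathcal F$ is $n^{-r}$. The case $\beta=2$ gives the rate of [4], while $\beta=3$ corresponds to the smoothness assumed there.

An *$S$-bit procedure* has a state $M_t\in\{0,1\}^S$. The state $M_t$ is an arbitrary measurable function of $t$, $M_{t-1}$, the $t$-th arrival and a random seed $\omega$. The output $\hat\theta_t$ is a function of $t$, $M_t$ and $\omega$. The clock, the seed and all computation are free.

The procedure is *$(N,A,\Lambda)$-accurate* if
$$P\big(|\hat\theta_n-f(0)|>An^{-r}\big)\le0.05 \tag{2}$$
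for every $n\le N$, every $f\in\mathcal F$ and every random $\pi\in\Pi_n(\Lambda)$. Here the sample and $\pi$ are jointly independent of $\omega$. The procedure may use $N,A,\Lambda$, but it is not told $n$ in advance.

Thus $\hat\theta_n\pm An^{-r}$ is a 95% confidence interval. A weaker requirement is to *decide the sign at $\theta_0$*. This means that, under the same conditions, the procedure outputs the sign of $f(0)-\theta_0$ with probability at least $0.95$ whenever $|f(0)-\theta_0|>An^{-r}$.

### 3.2 The lower bound

**Theorem 3.1** There are positive constants $A_0,C_0,c_0,\theta_0$, depending only on $p,\beta,L$, with the following property. If $A_0\le A\le N^{r/2}$ and $1\le\Lambda\le N$, then every $(N,A,\Lambda)$-accurate procedure satisfies
$$S\ge c_0\log N\Big(1+\frac{\log\Lambda}{\log A}\Big). \tag{3}$$
This remains true if (2) is required only for permutations that fix every $i\le\sqrt N$. If $\Lambda\ge A^{C_0}$, then (3) also holds for procedures that only decide the sign at $\theta_0$.

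The proof uses $J\asymp\log\Lambda/\log A$ concentric shells around the origin. In an early part of the stream, the excess arrivals in the shells follow $J$ random walks. The rest of the stream cancels these excesses up to a Gaussian error. If the stream stops at the $j$-th of $J$ possible sample sizes, then $f(0)$ is determined by the $j$-th coordinate of that error. Lemma A.1 shows that being ready for all $J$ sample sizes takes order $J\log N$ bits.

## 4 Algorithm

In this section we attain (3). As in [5], the algorithm keeps statistics for bandwidths that will be needed later. Each statistic is started early enough that displacements across its starting time do little harm.

### 4.1 Staggered counters

Choose $a_1,\dots,a_\beta$ with $\sum_la_l=1$ and $\sum_la_ll^k=0$ for $1\le k<\beta$. The kernel
$$K^*(u)=\sum_{l=1}^\beta a_l(2l)^{-p}\,\mathbf 1\{|u|_\infty\le l\}$$
integrates to one and has vanishing moments of orders $1,\dots,\beta-1$. A sum of its values is determined by $\beta$ integer counts. For each $k\ge0$, proceed as follows.

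(Ⅰ) Put $t_k=\lfloor A^k(4\Lambda)^{-1/\gamma}\rfloor$ if this number is at least $A^{k\gamma}$, and $t_k=0$ otherwise.

(Ⅱ) At positions $t_k<t<A^{k+1}$, maintain the sum of $K^*_h$ over the arrivals after position $t_k$, with $h=A^{-k\alpha}$. Then discard it.

(Ⅲ) If $A^k\le n<A^{k+1}$, output this sum divided by $n-t_k$.

**Theorem 4.1** There are constants $A_0,C_1$, depending only on $p,\beta,L$, such that for $A\ge A_0$, $\Lambda\ge1$ and $N\ge2$ the algorithm is $(N,A,\Lambda)$-accurate and uses at most
$$C_1\log N\,(1+\log\Lambda/\log A)$$
bits.

### 4.2 Consequences

We take the same $A_0$ in Theorems 3.1 and 4.1.

**Corollary 4.1** Fix $A\ge A_0$ and let $N\to\infty$.

(ⅰ) For $1\le\Lambda_N\le N$, $(N,A,\Lambda_N)$-accuracy is possible with $O(\log N)$ bits if and only if $\Lambda_N$ is bounded.

(ⅱ) Replace (1) by $|\pi(i)-i|\le i^{\gamma'}$, with $\gamma'\ge0$ fixed. The least memory for (2) is $\Theta(\log N)$ if $\gamma'\le\gamma$. It is $\Theta(\log^2N)$ if $\gamma'>\gamma$, and also if all orders are allowed.

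**Corollary 4.2** There are $c_2,C_2>0$, depending only on $p,\beta,L$, such that the following holds for $m\ge C_2$, $N\ge2$ and $1\le\Lambda\le N$. The infimum $A^*$ of the factors $A\ge A_0$ attainable with $m\log N$ bits satisfies
$$\max\{A_0,\Lambda^{c_2/m}\}\le A^*\le\max\{A_0,\Lambda^{C_2/m}\}.$$

In particular, under arbitrary order, $m$ words of $\log N$ bits lose a factor $N^{\Theta(1/m)}$ against the classical estimator, for each fixed $m\ge C_2$.

## 5 Conclusions

We have determined, up to constants, the memory needed for pointwise density inference on a reordered sample of unknown size. For two bounded derivatives, the ONLINE estimator already tolerates the largest order of displacement that logarithmic memory permits at its rate. The extra cost arises from unknown order and unknown sample size together: if $n$ is known, one bandwidth suffices for every order.

Our permutations may depend on the whole sample, and more restricted delay mechanisms may be cheaper to handle. We leave these mechanisms, the sharp constant in (3) and the regression models for further study.

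## Appendix

**Proof of Theorem 2.1** Put $\Psi(u)=(1+|u|)^{-p-1}$. We have $\partial_tK_{h_t}=(\alpha/t)\dot K_{h_t}$. By A1, $|\partial_t^2K_{h_t}|\le Ci^{-2}\Psi_{h_i}$ for $|t-i|\le i/2$. Hence, whenever $\Lambda i^\gamma\le i/2$,
$$\Big|K_{h_{\pi(i)}}(X_i)-K_{h_i}(X_i)-\frac{\alpha(\pi(i)-i)}{i}\dot K_{h_i}(X_i)\Big|\le C\Lambda^2i^{-2r}\Psi_{h_i}(X_i).$$
The finitely many other indices contribute $O(1)$. The sum of the right sides has expectation $O(n^{1-2r})=o(n^\gamma)$. Therefore, uniformly in $\pi$,
$$n^r(\tilde f_n^{\,\pi}-\tilde f_n)=\alpha n^{-\gamma}\sum_{i=1}^n\frac{\pi(i)-i}{i}\dot K_{h_i}(X_i)+o_P(1). \tag{A1}$$
The leading term is at most $\alpha\Lambda n^{-\gamma}\sum_ii^{-r}|\dot K_{h_i}(X_i)|$. This variable has variance $O(n^{-2r})$, and its mean tends to $(\alpha/\gamma)\Lambda f(0)\|\dot K\|_1$. Since $\alpha/\gamma=1/(p+2)$, the upper bound follows.

For the converse, fix $\varepsilon\in(0,1/2)$ and $\rho>0$. Mark the indices $i\in[\varepsilon n,(1-\varepsilon)n]$ with $|X_i|\le\rho h_i$. Give a marked index the key
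$$\kappa_i=i+(1-\varepsilon)\Lambda i^\gamma\operatorname{sign}\dot K(X_i/h_i),$$
and give every other index the key $\kappa_i=i$. Let $\pi(i)$ be the rank of $\kappa_i$, with ties broken by index.

Let $\nu$ be the largest number of marked indices in a closed interval of length $2\Lambda n^\gamma$. The marks are independent, and their probabilities tend to zero uniformly. Hoeffding's inequality and a union bound give $\nu=o_P(n^\gamma)$.

For large $n$, all keys lie in $[1,n]$. Only marked indices within $\Lambda n^\gamma$ of a level can cross that level when indices are replaced by keys. Thus $|\pi(i)-\kappa_i|\le\nu$. Also, $\pi(i)=i$ for $i<\varepsilon n/2$. It follows that $\pi\in\Pi_n(\Lambda)$ with probability tending to one, and that replacing $\pi(i)$ by $\kappa_i$ changes (A1) by $o_P(1)$. The same mean and variance calculation shows that (A1) tends in probability to
$$(1-\varepsilon)\{(1-\varepsilon)^\gamma-\varepsilon^\gamma\}\frac{\Lambda f(0)}{p+2}\int_{|u|\le\rho}|\dot K(u)|\,\mathrm du.$$
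Let $\varepsilon\to0$ and $\rho\to\infty$. Reversing the signs treats the minimum. □

**Proof of Corollary 2.1** By Theorem 2.1, $\max_\pi|z_n^\pi|=|z_n|+\mu+o_P(1)$. Apply Slutsky's theorem. □

The next lemma is the main step toward Theorem 3.1. Let $V_1,\dots,V_R$ be uniform on $\{-1,1\}^J$, and put $Y_s=V_1+\dots+V_s$. Let
$$M_s=U_s(M_{s-1},V_s,\xi_s,\omega)\in\{0,1\}^S$$
for measurable maps $U_s$. Let $Z\sim N(0,I_J)$. Assume that $(M_0,\omega)$, $Z$ and all the $V_s$ and $\xi_s$ are mutually independent.

**Lemma A.1** Let $\sigma>0$. Suppose that for each $j\le J$ there are $\sigma_j\in[\sigma,\sqrt R/64]$ and a measurable function $d_j$ with values in $[-1,1]$ such that
$$E\big[Z_j\,d_j(M_R,\,Y_R+\sigma_jZ,\,\omega)\big]\ge1/4 .$$
Then
$$S\ge\frac J{512}\Big\lfloor\frac23\log_2\frac{\sigma}{64J}\Big\rfloor .$$

**Proof** Let $\mathcal A_s$ be generated by $M_0$, $\omega$ and $(V_k,\xi_k)_{k\le s}$. Fix $j$. With $\omega$ held fixed, define backwards
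$$F_R(m,y)=E\,d_j(m,y+\sigma_jZ,\omega),\qquad F_{s-1}(m,y)=E\,F_s\big(U_s(m,V_s,\xi_s,\omega),\,y+V_s\big).$$
For a unit vector $v$, differentiating the Gaussian density gives
$$\partial_vF_R=\sigma_j^{-1}E[(v^{\mathrm T}Z)d_j],\qquad \partial_v^2F_R=\sigma_j^{-2}E[\{(v^{\mathrm T}Z)^2-1\}d_j].$$
Averaging preserves the resulting bounds, so for every $s$,
$$|F_s|\le1,\qquad|\nabla_yF_s|\le\sigma_j^{-1},\qquad\|\nabla_y^2F_s\|_{\rm op}\le2\sigma_j^{-2}.$$
Both $a_s=F_s(M_s,Y_s)$ and $g_s=\sigma_j\nabla_yF_s(M_s,Y_s)$ are $\mathcal A_s$-martingales of norm at most one. By hypothesis, $Eg_{s,j}=Eg_{R,j}\ge1/4$.

Let $\ell\ge2$ be a power of two with $\ell^3\le\{\sigma/(64J)\}^2$. If there is none, the claim is trivial. Note that $\ell\le R/2$. For an integer $t\in(R/2,R]$, put
$$s=t-\ell,\qquad\Delta=Y_t-Y_s,\qquad\Delta'=Y_{t-\ell/2}-Y_s .$$
Write $\bar E$ for expectation followed by averaging over $t$. Martingale increments are orthogonal, and each belongs to at most $\ell$ of these windows. Hence
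$$\bar E(a_t-a_s)^2\le2\ell/R,\qquad\bar E|g_t-g_s|^2\le2\ell/R .$$

The variable $W=\sigma_j\{a_s-F_t(M_t,Y_s)\}$ is determined by $\mathcal A_s$ and $M_t$. Expanding $F_t(M_t,\cdot)$ at $Y_t$ gives $W=g_s^{\mathrm T}\Delta+e$, where
$$|e|\le\sigma_j|a_t-a_s|+|g_t-g_s||\Delta|+|\Delta|^2/\sigma_j .$$
Since $|\Delta|^2\le J\ell^2$ and $R\ge\sigma_j^2$,
$$\bar Ee^2\le3\ell\Big(\frac{2\sigma_j^2}R+\frac{2J\ell^2}R+\frac{J^2\ell^3}{\sigma_j^2}\Big)\le\frac{15\ell}{64^2}\le\frac\ell{256}.$$
The steps after time $s$ are independent of $g_s$. Thus
$$E[\Delta'_j\,g_s^{\mathrm T}\Delta]=\frac\ell2Eg_{s,j}\ge\frac\ell8,\qquad E(g_s^{\mathrm T}\Delta)^2\le\ell .$$
It follows that $\bar E[\Delta_j'W]\ge\ell/16$ and $\bar EW^2\le2\ell$.

Put $\zeta=E[\Delta'\mid\mathcal A_s,M_t]$, a vector that does not depend on $j$. We have $\bar E[\zeta_jW]=\bar E[\Delta'_jW]$, so the Cauchy–Schwarz inequality gives $\bar E\zeta_j^2\ge\ell/512$. Summing over $j$,
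$$\bar E|\zeta|^2\ge J\ell/512. \tag{A2}$$

For $\lambda\in\mathbb R^J$ we have $E\exp(\lambda^{\mathrm T}\Delta')\le\exp(\ell|\lambda|^2/4)$. By the variational formula for relative entropy, a law with mean $\zeta$ has divergence at least
$$\sup_\lambda\,(\lambda^{\mathrm T}\zeta-\ell|\lambda|^2/4)=|\zeta|^2/\ell$$
from the law of $\Delta'$. Now $\Delta'$ is independent of $\mathcal A_s$ and is $\mathcal A_{t-\ell/2}$-measurable. Writing $I$ for mutual information and $H$ for entropy, we obtain
$$\frac{E|\zeta|^2}\ell\le I(\Delta';M_t\mid\mathcal A_s)\le H(M_t\mid\mathcal A_{t-\ell})-H(M_t\mid\mathcal A_{t-\ell/2}).$$
Average over $t$ and sum over the permitted values of $\ell$. The right side telescopes to at most $S\log2$. By (A2), each $\ell$ contributes at least $J/512$ on the left. □

**Proof of Theorem 3.1** Constants $C$ depend only on $p,\beta,L$, and $A_0$ is taken sufficiently large.

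Let $\psi$ be a smooth, radially nonincreasing function with $\psi=1$ on $|x|\le1/2$ and $\psi=0$ on $|x|\ge1$. Choose $\rho_0\ge2$ so large that the density $f_0=\theta_0\psi(\cdot/\rho_0)$ has $\|f_0\|\le L/2$. This defines $\theta_0$, and $f_0=\theta_0$ on the unit ball.

*Step 1: A bound in the original order.* Mixtures of $f_0$ and a distant translate belong to $\mathcal F$ and take every value in $[0,\theta_0]$ at the origin. Choose at least $\theta_0N^r/(3A)$ of them, with values spaced by $3AN^{-r}$. For a fixed seed, $\hat\theta_N$ has at most $2^S$ values, and each is accurate for at most one of these densities. Summing the success probabilities gives
$$2^S\ge0.95\,\theta_0N^r/(3A).$$
Since $A_0\le A\le N^{r/2}$, this yields $S\ge(r/4)\log_2N$. It proves (3) when $\Lambda<A^{C_0}$, for the constant $C_0$ defined next. From now on, $\Lambda\ge A^{C_0}$ and the procedure only decides the sign at $\theta_0$.

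*Step 2: Parameters.* Put
$$\kappa=\frac{5+3p/\beta}{p\alpha},\qquad\varepsilon=\frac{\min(r,p\alpha)}{20},\qquad C_0=\frac{\kappa+1}\varepsilon,\qquad Q=\lceil A^\kappa\rceil .$$
Let $J$ be the largest integer with $G:=Q^J\le\Lambda^\varepsilon$. Then
$$J\ge\max\Big\{1,\frac{\log\Lambda}{2C_0\log A}\Big\},\qquad\max(A,2^J)\le G\le N^\varepsilon .$$
Put $R=\lfloor N^r\rfloor$, $B=\lfloor N/(GR)\rfloor$ and $T=RB$. Then $T\ge N/(2G)\ge\sqrt N$, and both $T^{-r}$ and $T^{-p\alpha}$ are at most $2G^{-19}$. For $1\le j\le J$, define
$$n_j=TQ^j\le N,\qquad\delta_j=A^2n_j^{-r},\qquad h_j=A^{3/\beta}n_j^{-\alpha}.$$
We have $h_{j+1}/h_j=Q^{-\alpha}\le1/2$ and $n_j\delta_j^2h_j^p=A^{4+3p/\beta}$. With $h_{J+1}=0$, it follows that
$$\delta_jh_j^{-\beta}=A^{-1},\qquad n_j\delta_j^2h_{j+1}^p\le A^{-1},\qquad T\delta_j^2h_1^p\le A^{-1},\qquad h_1^p\le2G^{-19}. \tag{A3}$$
Finally, put $\tau=G^4T^\gamma/\sqrt R$ and $\sigma_j=(n_j-T)\delta_j/\tau$. Since $T^\gamma\le(n_j-T)\delta_j\le G^3T^\gamma$,
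$$\frac{\sqrt R}{G^4}\le\sigma_j\le\frac{\sqrt R}G. \tag{A4}$$
Also, $\tau/B=G^4\sqrt R\,T^{-r}\le2G^5N^{-r/2}\le1/2$.

*Step 3: The streams.* Define nonnegative functions
$$\varphi_0=f_0-\theta_0\psi(\cdot/h_1),\qquad\varphi_J=\theta_0\psi(\cdot/h_J),$$
$$\varphi_i=\theta_0\{\psi(\cdot/h_i)-\psi(\cdot/h_{i+1})\}\quad(1\le i<J).$$
They sum to $f_0$. Their integrals $q_i$ satisfy $q_i\asymp h_i^p$ for $i\ge1$, and $q_0\ge3/4$.

For $w\in[-1/2,1/2]^J$, a point *with weight $w$* is drawn as follows. Draw a label from the law $P_w$ on $\{0,\dots,J\}$ with $P_w(i)=q_i(1+w_i)$ for $i\ge1$. Given label $i$, draw the point from $\varphi_i/q_i$. Its density is
$$f_w=f_0+\sum_{i=1}^Jw_i\varphi_i-\frac{\varphi_0}{q_0}\sum_{i=1}^Jq_iw_i .$$
Bounding relative entropy by the chi-square divergence gives
$$\mathrm{KL}(P_w\,\|\,P_{w'})\le4\sum_{i=1}^Jq_i(w_i-w_i')^2. \tag{A5}$$

Take $V_s,Y_s,Z$ as in Lemma A.1. Given these variables, stream $j$ consists of $n_j$ independent points in three parts:

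(a) $T$ points with weight $0$;

(b) $R$ rounds of $B$ points, with weight $\tau V_s/B$ in round $s$;

(c) $n_j-2T$ points with weight $-\tau(Y_R+\sigma_jZ)/(n_j-2T)$, clipped coordinatewise to $[-1/2,1/2]$.

Parts (a) and (b) depend on neither $j$ nor $Z$. Fix $j$, and write $n=n_j$ and $\delta=\delta_j$. Without clipping, the average weight over (b) and (c) is
$$w^*=-\tau\sigma_jZ/(n-T)=-\delta Z .$$

*Step 4: A smooth density for stream $j$.* Put $\bar w_i=-\delta Z_{\min(i,j)}$, and define $f=f_{\bar w}$ by the formula above. Then
$$\sum_{i=1}^J\bar w_i\varphi_i=-\delta\Big\{\sum_{1\le i<j}Z_i\varphi_i+Z_j\theta_0\psi(\cdot/h_j)\Big\},\qquad f(0)=\theta_0(1-\delta Z_j).$$
Since $\|\varphi_i\|\le Ch_{i+1}^{-\beta}$ for $0\le i<J$, (A3) gives
$$E\|f-f_0\|\le C\delta\sum_{i=1}^jh_i^{-\beta}\le C/A .$$
Let $\mathcal G$ be the event that
$$\|f-f_0\|\le L/2,\qquad|Z_j|>\frac1{\theta_0A},\qquad|Z|_\infty\le G,\qquad\max_s|Y_s|_\infty\le G\sqrt R .$$
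The last two conditions each fail with probability at most $J/G^2$, by the inequalities of Chebyshev and Kolmogorov. Hence $P(\mathcal G^c)\le C/A$.

On $\mathcal G$, the coordinates of $w^*$, $\bar w$ and the weight in (c) are at most $2G^5T^{-r}\le1/2$ in absolute value. So no clipping occurs, $f\in\mathcal F$, and $|f(0)-\theta_0|>An^{-r}$.

*Step 5: Stream $j$ is close to a reordered i.i.d. sample.* Condition on a value of $(V_1,\dots,V_R,Z)$ in $\mathcal G$. Let $\mathcal L$ be the label sequence of parts (b) and (c). Let $\mathcal L'$ consist of $n-T$ i.i.d. labels from $P_{w^*}$.

We first compare their total counts. We use the bound
$$d_{\rm TV}(\mathrm{Bin}(k,q),\mathrm{Poi}(kq))\le q$$
from [13]. Group the positions of $\mathcal L$ by their weight, giving at most $2^J+1$ groups. In each group the number of nonzero labels is binomial, and these labels are then allocated multinomially. Replacing the binomial by a Poisson variable costs at most $Ch_1^p$ in total variation, and makes the counts of labels $1,\dots,J$ independent Poisson variables.

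After summing over groups, their means are $(n-T)q_i(1+w_i^*)$. The same Poisson law approximates the counts of $\mathcal L'$, and in both sequences the count of label $0$ is determined by the others. We can therefore couple $\mathcal L$ and $\mathcal L'$ to have equal total counts, except with probability $C2^Jh_1^p\le C/A$.

Next we compare positions. Put $D=G^5T^\gamma=\tau G\sqrt R$. In either sequence, every partial sum of the weights is a convex combination of $\tau Y_0,\dots,\tau Y_R$ and $-\tau\sigma_jZ$. Its coordinates are thus at most $D$ in absolute value. So, for $i\ge1$, the number $N_i(t)$ of labels $i$ among the first $t$ terms has mean within $Dq_i$ of $tq_i$. By Kolmogorov's inequality and $1+p\alpha=2\gamma$,
$$P\Big(\max_t|N_i(t)-EN_i(t)|>Dq_i\Big)\le\frac{2n}{q_iD^2}\le\frac{Cn_J^{2\gamma}}{D^2}\le CG^{-8}.$$
Except with probability $C/A$, both sequences therefore satisfy
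$$|N_i(t)-tq_i|\le2Dq_i$$
for all $t$ and all $i\ge1$. The same bound follows for $i=0$, because $\sum_{i\ge1}q_i\le q_0$.

On this event, the $k$-th occurrence of label $i$ lies within $2D$ of position $k/q_i$ in both sequences. When the total counts agree, match these occurrences and leave part (a) fixed. This gives a permutation that fixes $1,\dots,T$ and moves every other index by at most $4D\le\Lambda T^\gamma$. It belongs to $\Pi_n(\Lambda)$.

It remains to compare the labels of part (a) followed by $\mathcal L'$ with $n$ i.i.d. labels from $P_{\bar w}$. Let $\eta(Z)$ be the total variation distance between these laws. By Pinsker's inequality and (A5),
$$\eta(Z)^2\le2T\sum_{i=1}^Jq_i\bar w_i^2+2n\delta^2\sum_{i>j}q_i(Z_i-Z_j)^2 .$$
Hence (A3) gives $E[\eta(Z)\mathbf 1_{\mathcal G}]\le CA^{-1/2}$.

Join the two couplings. Given all labels, draw a point for each label of the $P_{\bar w}$ sequence. These points form an i.i.d. sample from $f$. If the couplings and count bounds all succeed, use the same points in stream $j$ and let $\pi$ be the matching permutation. Otherwise draw the points of stream $j$ afresh and let $\pi$ be the identity. Stream $j$ has the correct law, and it equals the reordered sample except with conditional probability $\eta(Z)+C/A$. None of this uses the seed.

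*Step 6: Applying Lemma A.1.* By Steps 4 and 5, the output on stream $j$ equals $-\operatorname{sign}Z_j$ except with probability
$$0.05+CA^{-1/2}\le1/16 .$$
Let $M_0$ be the state after part (a), and $M_s$ the state after round $s$. These states have the form required by the lemma, with $\xi_s$ the randomness used to draw the points of round $s$.

Part (c) depends on the earlier variables only through $y=Y_R+\sigma_jZ$. Let $d_j(m,y,\omega)$ be minus the expected output when the procedure runs through part (c) from state $m$. By the Cauchy–Schwarz inequality,
$$E[Z_jd_j]\ge E|Z_j|-2\sqrt{1/16}>1/4 .$$
This holds for every $j$, with the same states $M_s$. By (A4), Lemma A.1 applies with $\sigma=\sqrt R/G^4$, and
$$\frac{\sigma}{64J}\ge\frac{\sqrt R}{64G^5}\ge\frac{N^{r/4}}{128}.$$
Thus $S\ge C^{-1}J\log N$. The lower bound on $J$ in Step 2 gives (3). All permutations used fix the indices up to $\sqrt N$. □

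**Proof of Theorem 4.1** Let $m=A^k\le n<Am$, and put $t=t_k$, $h=m^{-\alpha}$ and $D=m^\gamma$. Then $n-t\ge3m/4$. In the original order, the output has bias at most $Ch^\beta=Cm^{-r}$ and variance at most $C/(mh^p)=Cm^{-2r}$.

If $t=0$, the output does not depend on the order. Otherwise $t\ge D$ and $\Lambda t^\gamma\le D/4$. For $i\le t-D$, this gives $\pi(i)\le t$. For $i>t+D$,
$$\Lambda i^\gamma\le\frac D4\cdot\frac it\le\frac D4+\frac{i-t}4\le\frac{i-t}2,$$
so $\pi(i)>t$. Every $\pi\in\Pi_n(\Lambda)$ therefore changes the output by at most
$$\frac4{3m}\sum_{|i-t|\le D}|K_h^*(X_i)| .$$
This bound has expectation at most $CD/m=Cm^{-r}$. Consequently,
$$E\max_{\pi\in\Pi_n(\Lambda)}|\hat\theta_n-f(0)|\le Cm^{-r}\le CA^{1/2}n^{-r}.$$
Markov's inequality gives (2) for large $A_0$.

Now consider the sums held at position $s$. If $t_k>0$, then $s/A<A^k<s(4\Lambda)^{1/\gamma}$. If $t_k=0$, then $A^{kr}<2(4\Lambda)^{1/\gamma}$. At most $C(1+\log\Lambda/\log A)$ values of $k$ satisfy one of these conditions, and the clock determines which sums are held. Each sum needs $\beta$ counts between $0$ and $N$. This proves the memory bound. □

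**Proof of Corollary 4.1** Part (ⅰ) follows directly from Theorems 3.1 and 4.1.

For (ⅱ) with $\gamma'\le\gamma$, use Theorem 4.1 with $\Lambda=1$, and Step 1 of the proof of Theorem 3.1. For $\gamma'>\gamma$, take $\Lambda=N^{\min(\gamma'-\gamma,1)/2}$. Then $\Lambda i^\gamma\le i^{\gamma'}$ for $i\ge\sqrt N$. The form of Theorem 3.1 in which the indices up to $\sqrt N$ are fixed gives a lower bound of order $\log^2N$. Theorem 4.1 with $\Lambda=N$ attains this bound for all orders. □

**Proof of Corollary 4.2** If $A\ge A_0$ is attainable, then either $A>N^{r/2}\ge\Lambda^{r/2}$, or (3) gives $A\ge\Lambda^{c_0/m}$. This proves the lower bound with $c_2=\min(c_0,r/2)$ for $m\ge1$. For the upper bound, put $C_2=\max(1,2C_1)$ and apply Theorem 4.1 with $A=\max\{A_0,\Lambda^{C_2/m}\}$. □
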